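# Optimal metabolic network activation: a tree law for generic kinetics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which enzymes should be present simultaneously when a metabolic network with a limited enzyme budget is activated at least cost in time and protein. The networks may have any size, with branches, cycles and reversible multimolecular reactions. For rational rate laws whose denominators are generic polynomials of sufficiently high degree, we prove a tree law: at almost every instant of every optimal program, each connected group of active reactions is either in steady state or a tree of linearly independent reactions. Conversely, every such tree occurs for an open set of rate laws.

We also decide whether a steady state is optimal at all, for reversible networks with a single flux mode and kinetics of Michaelis–Menten type. On a tree, no program with bounded concentrations sustains more flux than the best steady state. On any other such network, for almost all kinetic constants, periodic activation of one enzyme at a time sustains strictly more. A strict gain remains when enzyme turnover is arbitrarily slow.

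## 1 Introduction

A cell that switches on a metabolic function must divide a limited amount of protein among many enzymes, and it can change this division over time. Klipp, Heinrich and Holzhütter [2] predicted that the enzymes of a pathway should appear in sequence, and Zaslaver et al. [3] observed such patterns in amino acid biosynthesis. Oyarzún, Ingalls, Middleton and Kalamatianos [1] explained the phenomenon for unbranched irreversible pathways with monotone kinetics: the optimal program uses one enzyme at a time, in pathway order. They attributed this to pathway structure together with monotonicity, and listed multimolecular reactions and enzyme production dynamics as open directions.

Later work on branched networks and enzyme synthesis has been mainly numerical [4, 5], and [5] describes these problems as analytically intractable or numerically very challenging. General structural results exist for steady states, where the largest flux per unit of enzyme is carried by an elementary mode [6, 7] and can be computed by enzyme cost minimization [8]. Whether a steady state is the right target is less clear. Liebermeister [9] gave a second-order test for beneficial enzyme rhythms, to be evaluated model by model. Himeoka and Kaneko [10] found that rhythms can improve thermodynamic efficiency. In contrast, Massas and Margaliot [11] proved that periodic rates never help in the ribosome flow chain. To our knowledge, no earlier result determines which sets of enzymes can be simultaneously active in an optimal program for a general kinetic network.

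This paper shows that loops in the network force enzymes to work at different times. There are three results.

(a) For generic polynomial denominators of high degree, a connected group of active reactions that is changing the concentrations must be a tree of independent reactions (Theorem 2).

(b) This is the only structural restriction, since every such tree occurs robustly (Theorem 3).

(c) For reversible single-mode networks of Michaelis–Menten type, steady operation is always optimal on trees and almost never optimal otherwise, with or without enzyme production dynamics (Theorem 4).

The starting point is that the cost in [1] is a line integral, a viewpoint due to Miele [12]. Its curl must vanish on every pair of simultaneously active reactions, which is a Goh condition [13]. Genericity theorems for singular trajectories [14] do not apply, because each rate depends on only a few variables. The main work is to count the independent Goh conditions in terms of the network, and to show that earlier actions of the controller cannot arrange for a surplus of them to hold. For (c) we also use storage functions [15], dynamic programming on trees, and the second-variation method of periodic control [16].

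## 2 Preliminaries

Write $f\wedge g=fg^T-gf^T$. If this matrix is nonzero, its column space is $\operatorname{span}(f,g)$. The unit vectors are $e_j$, and $\mathbb R^S$ denotes the vectors supported on $S$. We use the following standard results.

**(P1)** [17] A semialgebraic set is a finite union of analytic submanifolds. These can be chosen so that a given linear map has constant rank on each.

**(P2)** [17] Let $W\subset X\times Y$ be semialgebraic, with $X$ and $Y$ semialgebraic. If all fibres over $X$ have dimension at most $e$, then $\dim W\le\dim X+e$. For $e\ge0$, the points of $X$ whose fibre has dimension at least $e$ form a semialgebraic set of dimension at most $\dim W-e$.

**(P3)** [18] For a matrix $N$ and $\bar x>0$, the map $x\mapsto N^T\log x$ is a bijection from the positive part of $\bar x+\operatorname{im}N$ onto $\operatorname{im}N^T$. Its differential is injective, so it is a homeomorphism.

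## 3 Problem formulation

### 3.1 General setup

There are $n$ metabolites and $r$ reactions. The stoichiometric matrix $N$ has integer entries and no zero row or column. Its rows are $N_m$ and its columns are $N^j$. The matrix $N^A$ consists of the columns in a set $A$. Reaction $j$ involves the metabolites $B_j=\{m:N_{mj}\ne0\}$, and $a_j$, $b_j$ denote the negative and positive parts of $N^j$.

With enzyme concentrations $u_j$ and reaction extents $\xi_j$, the model is
$$
\dot\xi_j=w_j(x)u_j,\qquad x=x^0+N\xi,\qquad \xi(0)=0, \tag{1}
$$
$$
u(t)\in\mathcal U=\Big\{u\ge0:\ \sum_j u_j\le E_T\Big\}.
$$
The concentrations stay in a compatibility class $\mathcal K=(\bar x+\operatorname{im}N)\cap\mathbb R^n_{\ge0}$. We fix $\mathcal K$ and assume that it contains a positive point $\bar x$.

**Assumption 1.** The rate laws are
$$
w_j=F_j/D_j,\qquad F_j(x)=x^{a_j}-\rho_jx^{b_j},\qquad \rho_j\ge0,
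$$
where $D_j$ is a polynomial in $x_{B_j}$ that is positive on the nonnegative orthant.

External concentrations are absorbed in the constants. The numbers $\rho_j$ are set by thermodynamics and are kept fixed. We consider two families of denominators.

- **Polynomial kinetics.** Fix an even $L\ge2n+2$. Each $D_j$ has degree at most $L$, and the parameters are its coefficients. We write $\mathcal D$ for the vector space of all such coefficient lists, positive or not.
- **Michaelis–Menten type.** Here $D_j=k_j^{-1}P_j\big((x_m/K_{mj})_{m\in B_j}\big)$, and the parameters are the positive constants $(k,K)$. The polynomial $P_j$ is fixed and has nonnegative coefficients. It contains a constant term and a pure power of each variable, and has degree at most $a_{mj}$ in each substrate.

The second family includes reversible Michaelis–Menten kinetics and convenience kinetics [19].

Two reactions are *adjacent* if they share a metabolite. Let $A$ be a connected set of reactions. Put $M=\bigcup_{j\in A}B_j$ and $S_m=\{j\in A:m\in B_j\}$. A metabolite is *shared* if $|S_m|\ge2$.

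Two shared metabolites are *twins* if $S_m=S_{m'}$ and either $|S_m|=2$ or the rows $N^A_m$ and $N^A_{m'}$ are proportional. ATP and ADP are typical twins. Twins form equivalence classes $\mu$. We write $S_\mu$ and $N^A_\mu$ for the set and the row of a representative.

**Definition.** The set $A$ is a *tree* if the bipartite graph joining each class $\mu$ to the reactions in $S_\mu$ is a tree. It is *closed* if the rows indexed by $M$ have the same rank in $N^A$ as in $N$.

An unbranched pathway is a tree, and so are three reactions meeting at a branch point. A chain whose first and third reactions also share a cofactor is not a tree. Closed means that every combination of the metabolites in $M$ conserved by $A$ is conserved by the whole network.

### 3.2 Optimal control problem

We keep the cost functional of [1].

**Problem 1.** Given $x^0\in\mathcal K$, total extents $\Xi\in\mathbb R^r$ and weights $\alpha\ge0$, find $t_f$ and a measurable $u:[0,t_f]\to\mathcal U$ with $\xi(t_f)=\Xi$ that minimize
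$$
\mathcal J=\int_0^{t_f}\big(1+\alpha^Tu\big)\,dt .
$$

A program that is optimal for any terminal condition on $(x,\xi)$ solves Problem 1 for its own endpoint. Necessary conditions for Problem 1 therefore cover activation to a prescribed steady flux, as in [1], and production of a prescribed amount of product.

A *cluster* at time $t$ is a connected component $A$ of $\{j:u_j(t)>0\}$. It is *stationary* if $\sum_{j\in A}N^j\dot\xi_j(t)=0$ and *moving* otherwise.

## 4 Properties of the optimal solution

Put $\omega_j=\alpha_j+1/E_T$. Where the rates involved are nonzero, define
$$
c_j=\frac{\omega_j}{w_j},\qquad G_{ij}=N^i\cdot\nabla c_j,\qquad \Omega_{ij}=G_{ij}-G_{ji}. \tag{2}
$$
Thus $c_j$ is the cost per unit extent of reaction $j$, and $G_{ij}$ measures how reaction $i$ changes it.

**Theorem 1.** Under Assumption 1, every solution of Problem 1 has the following property for almost every $t$. If $u_i(t)>0$ and $u_j(t)>0$, then $w_i$ and $w_j$ are nonzero at $x(t)$ and $\Omega_{ij}(x(t))=0$.

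In an irreversible chain with increasing rates and no product inhibition, $\Omega_{j,j+1}=c_{j+1}'<0$. Consecutive enzymes are then never active together, in agreement with [1]. In general $\Omega_{ij}$ can vanish, and the question is how many of these equations can hold at once. The main result answers it.

**Theorem 2.** Fix $N$, $\rho$, $\alpha$, $E_T$ and $\mathcal K$. For polynomial kinetics outside a null, nowhere dense subset of $\mathcal D$, every solution of Problem 1 satisfies the following at almost every time, whatever $x^0$ and $\Xi$ are.

(a) Every moving cluster is a tree, and its reaction vectors are linearly independent.

(b) Every closed stationary cluster $A$ is a tree and an elementary mode, that is, $\dim\ker N^A=1$.

For kinetics of Michaelis–Menten type and almost all $(k,K)$, statements (a) and (b) hold for closed clusters.

**Theorem 3.** Let $A$ be a tree of linearly independent reactions in any network. There is a nonempty open set of polynomial kinetics for each of which some solution of Problem 1 has exactly the enzymes of $A$ active throughout, as a moving cluster.

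The proofs are in the Appendices.

Theorems 2(a) and 3 identify exactly which moving clusters can occur robustly. Branch points and multimolecular reactions are no obstacle to simultaneous activity. A cycle, a pair of routes that split and rejoin, or a cofactor that closes a loop is an obstacle. Unless its cluster is stationary, at least one enzyme of such a loop is absent at almost every moment. The independence in Theorem 2(a) is a dynamic counterpart of the elementary mode theorem of [6, 7].

The mechanism is a count. Running the reactions of $A$ moves the concentrations in at most $|A|$ dimensions, and motion along a curve leaves room for at most $|A|-1$ equations. We show that Theorem 1 imposes exactly $|A|-1$ independent equations on a tree, and at least $|A|$ on any other connected set.

## 5 About steady states and feedback regulation

The program in [1] ends by holding a steady state. We now ask whether that is the best way to continue.

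**Assumption 2.** The kinetics is of Michaelis–Menten type. The network has a single flux mode: $\ker N=\mathbb RV$ with $V>0$. All reactions are reversible and the mode is driven forward: $\rho_j>0$ and $\prod_j\rho_j^{V_j}<1$.

For a program on $[0,\infty)$ with bounded concentrations in $\mathcal K$, define the *sustained flux*
$$
f(u)=\limsup_{T\to\infty}\frac{\xi_j(T)}{V_jT}.
$$
It does not depend on $j$, because $N\xi$ is bounded. A steady state $x$ with flux $fV$, $f>0$, needs total enzyme $f\Phi(x)$, where $\Phi=\sum_jV_j/w_j$ is the enzyme cost of [8]. The best steady flux is therefore
$$
f^*=E_T/\Phi^*,\qquad \Phi^*=\inf\{\Phi(x):x\in\mathcal K,\ \text{all }w_j(x)>0\}.
$$
Enzyme production dynamics is modelled by
$$
\dot u_j=q_j-\lambda u_j,\qquad q\ge0,\qquad \sum_jq_j\le\lambda E_T,\qquad u(0)\in\mathcal U, \tag{3}
$$
where the synthesis rates $q_j$ are the controls and $\lambda>0$ is the turnover rate.

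**Theorem 4.** Let Assumption 2 hold.

(a) If the network is a tree, then for all $(k,K)$ every program with bounded concentrations has $f(u)\le f^*$. This includes the programs generated by (3).

(b) If the network is not a tree, then for almost all $(k,K)$ there is a periodic program with $f(u)>f^*$ that uses one enzyme at a time, at level $E_T$, once per period.

(c) For the same networks and parameters as in (b), and every $\lambda>0$, some smooth periodic solution of (1) and (3) has $f(u)>f^*$.

Off trees, then, programs of the form found in [1] outperform every steady state when repeated indefinitely. The best steady state of an arbitrary network runs on an elementary mode [6, 7], so Theorem 4 concerns the subnetworks that steady-state optimization selects.

The gain can be substantial. For illustration, take a ring of $r$ irreversible reactions with $w_j=x_j$, total concentration 1 and $E_T=1$. The best steady flux is $1/r^2$. Now keep every pool at level $\ell$ and carry a packet $\Delta=1-r\ell$ around the ring, one reaction at a time. This sustains the flux
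$$
\frac{\Delta}{r\log(1+\Delta/\ell)} .
$$
The gain is 9% for $r=3$, $\Delta=0.4$, and 87% for $r=8$, $\Delta=0.6$.

A regulatory link also closes a loop. Say that metabolite $m$ *inhibits* enzyme $j$ if $N_{mj}=0$ but $m$ is added to $B_j$. Then $P_j$ depends on $x_m/K_{mj}$, subject to the conditions of Section 3.1.

**Corollary.** Under Assumption 2, suppose that at least one inhibition is added. Then the conclusions of Theorem 4(b) and (c) hold for almost all $(k,K)$, even if the network is a tree.

In [1], feedback inhibition leaves the form of the optimal activation unchanged. The corollary shows that in a reversible pathway it generically makes steady operation suboptimal.

## 6 Concluding remarks

Within this model, generic kinetics allows enzymes to drive a transient together exactly when they form a tree of independent reactions. The tree condition also decides whether a single-mode network should settle into a steady state.

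The results have limits. For the exact Michaelis–Menten family, the tree law is proved only for closed clusters. The general statement uses denominators of high degree, although these can be arbitrarily close to any given polynomial ones. Stationary clusters that are not closed are not covered, because their conserved totals can be tuned beforehand by other reactions. The model omits metabolite dilution and metabolite costs, and we do not determine the optimal switching sequence.

## Appendix A. Proof of Theorem 1

For bounded measurable $u\ge0$, put $\mathcal C(u)=\int\omega^Tu\,dt$. On $\mathcal U$ we have $\mathcal J\ge\mathcal C$, with equality when the budget is fully used. Any bounded $u\ge0$ can be reparametrized in time so as to use the budget fully, without changing its path or $\mathcal C$. Hence a solution $u$ of Problem 1 minimizes $\mathcal C$ among all bounded nonnegative controls that reach $\Xi$.

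Setting $u_j=0$ wherever $w_j=0$ does not alter the path. So $w_j\ne0$ almost everywhere on $\{u_j>0\}$, and there $\omega_ju_j=c_j\dot\xi_j$.

**Fact 1.** Let $A$ be a set of reactions with $w_j(x)\ne0$, and let $\nu_jw_j(x)>0$ for $j\in A$. Starting at $x$, run these reactions one at a time, in an order $\prec$, through extents $\Delta=h\nu+o(h)$. The cost is
$$
\sum_jc_j(x)\Delta_j+\frac{h^2}2\sum_{i,j}\nu_i\nu_jG_{ij}(x)+h^2\Sigma_\prec+o(h^2), \tag{4}
$$
where
$$
\Sigma_\prec=\frac12\sum_{i\prec j}\nu_i\nu_j\Omega_{ij}(x).
$$
If some $\Omega_{ij}(x)$ with $i,j\in A$ is nonzero, then $\Sigma_\prec<0$ for some order.

*Proof.* Reaction $j$ costs
$$
c_j\Delta_j+\sum_{i\prec j}G_{ij}\Delta_i\Delta_j+\tfrac12G_{jj}\Delta_j^2+O(h^3).
$$
Summing over $j$ gives (4). Exchanging consecutive reactions $i,j$ changes $\Sigma_\prec$ by $\pm\nu_i\nu_j\Omega_{ij}$, so some order has $\Sigma_\prec\ne0$. Reversing the order changes the sign. ∎

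*Endpoint corrections.* Discard the reactions that $u$ never uses. Consider the controls $u_j(1+\zeta_j)$ with $\zeta\in L^\infty$ small. We claim that the derivative of $\zeta\mapsto\xi(t_f)$ at $0$ is onto. Let $p$ solve
$$
\dot p=-\sum_jp_ju_jN^T\nabla w_j,
$$
with $p(t_f)$ orthogonal to the image of the derivative. Then $\int\sum_jp_jw_ju_j\zeta_j\,dt=0$ for every $\zeta$, so $p_ju_j=0$ almost everywhere. Hence $p$ is constant. It is zero because every remaining reaction is used, and the claim follows.

Restrict $\zeta$ to a finite-dimensional space on which the derivative is an isomorphism. Let $u^h\ge0$ be uniformly bounded controls that differ from $u$ only on an interval of length $h$. The corresponding maps $\zeta\mapsto\xi(t_f)$ converge in $C^1$ near $0$ to that of $u$ as $h\to0$. By the inverse function theorem, an endpoint error $o(h^2)$ of $u^h$ can be removed at cost $o(h^2)$.

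*The variation.* Let $t<t_f$ be a Lebesgue point of $u$, and let $A=\{j:u_j(t)>0\}$. We may assume that $w_j(x(t))\ne0$ on $A$. Put $\nu_j=w_j(x(t))u_j(t)$. On $[t,t+h]$ we have, uniformly,
$$
\xi(s)-\xi(t)=(s-t)\nu+o(h).
$$
Let $\Delta=\xi(t+h)-\xi(t)$. Expanding $c_j$ shows that the enzymes of $A$ cost the first two terms of (4), up to $o(h^2)$. Every other enzyme has $\int_t^{t+h}u_l=o(h)$.

Suppose that $\Omega_{ij}(x(t))\ne0$ for some $i,j\in A$. Define $u^h$ on $[t,t+h]$ as follows.

- In the first half, run the reactions of $A$ one at a time through the extents $\Delta_j$, in an order with $\Sigma_\prec<0$.
- In the second half, apply constant controls to the other reactions, with the same integrals as before.

The cost changes by $h^2\Sigma_\prec+o(h^2)$. The extents in $A$ at time $t+h$ are unchanged. The others change by $O(h)\,o(h)$, since $x$ stays within $O(h)$ of $x(t)$. By Gronwall's inequality the endpoint error is $o(h^2)$. Correcting it leaves a strictly cheaper control, which is a contradiction. ∎

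## Appendix B. Proof of Theorem 2

Fix a connected set $A$. The restriction of $\Omega$ to $A\times A$ is
$$
\Omega^A=\sum_{j\in A}\sum_{m\in B_j}\partial_mc_j\;N^A_m\wedge e_j. \tag{5}
$$
For $A'\subseteq A$, put
$$
\mathcal I(A')=\operatorname{span}\{N_m^A\wedge e_j:\ j\in A',\ m\in B_j\}.
$$

**Fact 2.**

(i) If $A'\ne A$, then $\dim\mathcal I(A')\ge|A'|$.

(ii) If $A$ is a tree, then $\dim\mathcal I(A)=|A|-1$. Otherwise $\dim\mathcal I(A)\ge|A|$.

*Proof.* (i) By connectedness, $A'$ can be listed as $j_1,j_2,\dots$ so that $j_s$ shares a metabolite $m_s$ with a reaction in
$$
U_s=(A\setminus A')\cup\{j_1,\dots,j_{s-1}\}.
$$
The matrix $N^A_{m_s}\wedge e_{j_s}$ vanishes on $U_s\times U_s$ but not on $U_{s+1}\times U_{s+1}$. These matrices are therefore independent. They all vanish on $(A\setminus A')^2$.

(ii) We have $\mathcal I(A)=\sum_\mu\mathcal I_\mu$, where $\mathcal I_\mu=N_\mu^A\wedge\mathbb R^{S_\mu}$. This space has dimension $|S_\mu|-1$ and does not depend on the representative of $\mu$. In a tree, two classes have at most one reaction in common. Their matrices then occupy disjoint entries, and the dimensions add up to $|A|-1$.

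Now suppose that $A$ is not a tree. Start with a set $U$ consisting of one reaction. As long as some new class meets $U$ in exactly one reaction, adjoin that class and its reactions. This produces a subtree. Its classes span a space $\mathcal I'$ of dimension $|U|-1$, supported on $U\times U$. Since $A$ is connected and not a tree, some class $\mu$ outside the subtree has $|S_\mu\cap U|\ge2$. We claim that
$$
\dim(\mathcal I'+\mathcal I_\mu)\ge|U\cup S_\mu|. \tag{6}
$$

If $S_\mu\not\subset U$, every nonzero element of $\mathcal I_\mu$ has $N_\mu^A\notin\mathbb R^U$ in its column space. The sum is then direct, and its dimension is $|U|+|S_\mu|-2$. This gives (6).

If $S_\mu\subset U$, it suffices to exclude $\mathcal I_\mu\subset\mathcal I'$. Suppose that this inclusion holds. Each off-diagonal entry in $S_\mu\times S_\mu$ is nonzero for some element of $\mathcal I_\mu$. So any two reactions of $S_\mu$ lie in a common class of the subtree. In a tree this forces $S_\mu\subset S_{\mu'}$ for a single class $\mu'$. Disjointness of entries then gives $\mathcal I_\mu\subset\mathcal I_{\mu'}$. Comparing column spaces,
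$$
N^A_{\mu'}\in\operatorname{span}(N^A_\mu,g)\quad\text{for every }g\in\mathbb R^{S_\mu}\text{ not parallel to }N^A_\mu .
$$
Hence $S_{\mu'}=S_\mu$, and the two rows are proportional if $|S_\mu|\ge3$. So $\mu=\mu'$, a contradiction. This proves (6).

Finally, apply (i) to $A'=A\setminus(U\cup S_\mu)$. It supplies $|A'|$ independent matrices that vanish on $(U\cup S_\mu)^2$, where the space in (6) is supported. Thus $\dim\mathcal I(A)\ge|A|$. ∎

**Fact 3.** Fix $x>0$ with $F_j(x)\ne0$ for $j\in A$. In both kinetic families, the map from the parameters to $\Omega^A(x)\in\mathcal I(A)$ is a submersion.

*Proof.* By (5), it suffices to show that the parameters of reaction $j$ map submersively to $(\partial_mc_j(x))_{m\in B_j}$. For polynomial kinetics this map is linear and onto.

For Michaelis–Menten type, replace $(k_j,K_{\cdot j})$ by the coordinates $c_j(x)$ and $\eta_m=\log(x_m/K_{mj})$. Then
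$$
x_m\partial_mc_j=c_j\big[\partial_{\eta_m}\log P_j(e^\eta)-x_m\partial_mF_j/F_j\big].
$$
The Hessian of $\log P_j(e^\eta)$ is the covariance matrix of the exponent vectors of $P_j$ under positive weights. These vectors include $0$ and a positive multiple of each unit vector, so the Hessian is nonsingular. ∎

Let $H\subset\mathbb R^M$ be the image of $N^A$, and put
$$
Z=\{x\in\mathbb R^M_{>0}:\ F_j(x)\ne0\text{ for }j\in A,\ \Omega^A(x)=0\}.
$$
At almost every time at which $A$ is a cluster, $x_M(t)\in Z$. Apart from positivity, this is Theorem 1. For positivity, note that $\dot x_m=0$ almost everywhere on $\{x_m=0\}$. On that set, however, every reaction with nonzero flux that involves $m$ produces it.

Call $A$ *forbidden* if it is not a tree or its reaction vectors are dependent. By Fact 2,
$$
\dim H\le\dim\mathcal I(A)\qquad\text{if $A$ is forbidden.} \tag{7}
$$

The next fact must hold for all translates of $H$ at once, because earlier actions of the controller select the translate.

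**Fact 4.** Let $A$ be forbidden. For $D$ outside a semialgebraic subset of $\mathcal D$ of lower dimension, $Z$ meets every translate of $H$ in a finite set.

*Proof.* If some intersection is infinite, then by (P1) it contains an injective analytic arc. Let $A'\ne\emptyset$ be the set of $j\in A$ for which $x_{B_j}$ is not constant on the arc. After shortening the arc, we may assume that $x_{B_j}$ is injective on it for every $j\in A'$. The arc lies in a translate of
$$
H'=\{y\in H:\ y_{B_j}=0\text{ for all }j\in A\setminus A'\}.
$$
Put $\ell=\dim H'\ge1$ and $d=\dim\mathcal I(A')$. We claim that $\ell\le d$. If $A'=A$, this is (7). Otherwise, the coordinates of $y=N^A\eta\in H'$ that are not forced to vanish depend only on $\eta_{A'}$. Hence $\ell\le|A'|\le d$ by Fact 2(i).

Let $W$ be the semialgebraic set of all $(D,x^1,\dots,x^n)$ such that

- each $x^s$ belongs to the set $Z$ defined by $D$;
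- $x^s-x^1\in H'$ for every $s$;
- for each $j\in A'$, the points $x^1_{B_j},\dots,x^n_{B_j}$ are distinct.

The tuples of points range over a set of dimension at most $n+(n-1)\ell$.

Fix such a tuple. The equations $\Omega^A(x^s)=0$ are linear in $D$, because $c_j=\omega_jD_j/F_j$. For $j\in A'$, the values and gradients of $D_j$ at the $n$ distinct points can be prescribed freely. Indeed, to adjust them at one point only, multiply an affine function by the squares of $n-1$ affine functions, each vanishing at one of the other points and not at the chosen one. The degree is $2n-1\le L$. By (5), the equations therefore have rank at least $nd$. By (P2),
$$
\dim W\le\dim\mathcal D+n+(n-1)\ell-nd\le\dim\mathcal D+n-1 .
$$

If $D$ admits an arc with this $A'$, its fibre in $W$ contains all $n$-tuples of distinct points on the arc. That fibre has dimension at least $n$. By (P2), such $D$ lie in a semialgebraic set of dimension less than $\dim\mathcal D$. There are finitely many choices of $A'$. ∎

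*Moving clusters.* Let $A$ be forbidden and let $D$ be as in Fact 4. The projection $\mathbb R^M\to\mathbb R^M/H$ has finite fibres on $Z$. By (P1), $Z$ is a finite union of manifolds on which the projection has constant rank. It is an immersion on each, so no nonzero vector of $H$ is tangent to any of them.

For one such manifold, let $E$ be the set of times at which $A$ is a moving cluster, (1) holds, and $x_M(t)$ lies on the manifold. No other cluster involves a metabolite of $M$, so $\dot x_M(t)\in H\setminus\{0\}$ on $E$. At a non-isolated point of $E$, this derivative would be tangent to the manifold. Hence all points of $E$ are isolated, and $E$ is countable. There are finitely many sets $A$, so (a) follows.

*Closed clusters.* If $A$ is closed, $x_M$ stays in a single translate $H_0$ of $H$, determined by $\mathcal K$. By Fact 3 and (P2), the pairs (parameters, point of $Z\cap H_0$) form a set whose dimension exceeds that of the parameter space by at most $\dim H-\dim\mathcal I(A)$. So in either family, outside a semialgebraic set of lower dimension,
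$$
\dim(Z\cap H_0)\le\dim H-\dim\mathcal I(A), \tag{8}
$$
where a negative bound means that the set is empty.

If $A$ is forbidden, (7) and (8) make $Z\cap H_0$ finite, and the preceding argument excludes $A$ as a moving cluster. If $A$ is stationary, then $\dim H\le|A|-1$. By (8) and Fact 2, $Z\cap H_0$ is then empty unless $A$ is a tree and $\dim H=|A|-1$. This proves (b) and the statement for Michaelis–Menten type. ∎

## Appendix C. Proof of Theorem 3

Choose a positive $x^*\in\mathcal K$ at which no $F_j$ vanishes. This is possible because $x^{b_j}/x^{a_j}$ is strictly monotone in the direction $N^j$. After reversing the orientation of some reactions, we may assume that all $F_j(x^*)>0$. Use $\xi\in\mathbb R^A$ as coordinates on $x^*+\operatorname{im}N^A$.

*The reference kinetics.* Choose $\nu>0$ in $\mathbb R^A$ such that $\sigma=N^A\nu$ has no zero entry on $M$. For $j\in A$, put
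$$
Q_j=\sum_{m,m'\in B_j}\Big(\frac{x_m-x_m^*}{\sigma_m}-\frac{x_{m'}-x_{m'}^*}{\sigma_{m'}}\Big)^2 .
$$
Each $Q_j$ is a nonnegative quadratic form in $\xi$ that vanishes at $\nu$. By connectedness and independence, $\sum_j\nu_jQ_j$ vanishes only on $\mathbb R\nu$.

Let $D_j^0$ be the quadratic Taylor polynomial of $(1+Q_j)F_j/\omega_j$ at $x^*$, plus a large multiple of $|x_{B_j}-x^*_{B_j}|^L$. For $j\notin A$, take $D_j^0=1+|x_{B_j}|^L$. All $D$ near $D^0$ are positive. At $D^0$,
$$
c_j=1+Q_j+O(|\xi|^3)\qquad(j\in A).
$$

At $D^0$ we have $\Omega^A(0)=0$. The differential $\Omega'$ of $\Omega^A$ at $0$ satisfies
$$
\Omega'(\nu)=0,\qquad \eta^T\Omega'(\eta)\,\nu=2\sum_j\nu_jQ_j(\eta).
$$
Its kernel is thus $\mathbb R\nu$, and by Fact 2 it maps onto $\mathcal I(A)$. By the implicit function theorem, for $D$ near $D^0$ the zeros of $\Omega^A$ near $0$ form a curve $\gamma$ that depends smoothly on $D$. At $D^0$, $\gamma(0)=0$ and $\gamma'(0)=\nu$. We show that a short piece of $\gamma$ is optimal.

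*A lower bound for the cost.* Put $z_\mu=N_\mu^A\xi$. For fixed $j$, the linear forms $\xi_j$ and $z_\mu$ (with $j\in S_\mu$) are independent, because these classes have only $j$ in common. Every $dx_m$ with $m\in B_j$ is a combination of their differentials. Hence, uniquely,
$$
dc_j=\sum_{\mu:\,j\in S_\mu}g_{\mu j}\,dz_\mu+g_j\,d\xi_j .
$$
Here $g_j\equiv0$ unless $\xi_j$ is itself a function of $x_{B_j}$.

We obtain $\Omega^A=\sum_\mu N_\mu^A\wedge g_\mu$, with $g_\mu\in\mathbb R^{S_\mu}$. The summands occupy disjoint entries. On $\gamma$, therefore, $g_{\mu j}=\beta_\mu N_{\mu j}$ for some functions $\beta_\mu$.

Each $z_\mu$ and $\xi_j$ has nonzero derivative along $\gamma$. So there are smooth functions of one variable with $\phi_\mu'(z_\mu)=\beta_\mu$ and $\psi_j'(\xi_j)=g_j$ on $\gamma$. Define
$$
R_j=c_j-\sum_{\mu:\,j\in S_\mu}N_{\mu j}\phi_\mu(z_\mu)-\psi_j(\xi_j).
$$
This is a function of $x_{B_j}$, and $dR_j=0$ on $\gamma$. Choose the constant in $\psi_j$ so that $R_j=0$ on $\gamma$.

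At $D^0$, we have $\phi_\mu''(0)=\psi_j''(0)=0$, because $dQ_j$ vanishes on $\mathbb R\nu$. So $R_j$ has the same Hessian at $0$ as $Q_j$. In the variables $x_{B_j}$, this Hessian is positive definite transversally to the image of $\gamma$. That property persists for $D$ near $D^0$, and hence $R_j\ge0$ near $\gamma(0)$. Moreover,
$$
\sum_jc_j\,d\xi_j=\sum_\mu\phi_\mu\,dz_\mu+\sum_j\psi_j\,d\xi_j+\sum_jR_j\,d\xi_j .
$$
The first two sums are exact differentials. Thus $\gamma$ minimizes $\mathcal C$ among nearby paths in $\mathbb R^A$ with the same endpoints and nondecreasing extents.

Follow a sufficiently short piece of $\gamma$ with the budget fully used. All enzymes of $A$ are active, since $\gamma'>0$. A competitor of no greater cost stays near the initial point, because $|\dot\xi|$ is bounded there by a multiple of $\omega^Tu$. All rates are positive in that region. The competitor's extents are therefore nondecreasing, and it cannot use a reaction outside $A$, whose total extent must be zero. So the piece of $\gamma$ solves Problem 1. ∎

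## Appendix D. Proofs of Theorem 4 and the Corollary

Here we take $\omega_j=1$, so that $c_j=1/w_j$ and $\Phi=\sum_jV_jc_j$. The network is connected, since otherwise each component would contribute a kernel vector.

Every metabolite is a substrate of some reaction, because $N_mV=0$. So the region of $\mathcal K$ where all $w_j>0$ consists of positive points. By (P3), it corresponds to
$$
\{y\in V^\perp:\ y_j<-\log\rho_j\text{ for all }j\},
$$
which is a nonempty bounded simplex by Assumption 2. Since $\Phi\to\infty$ at its boundary, $\Phi^*$ is attained at some $x^*$.

**Part (a).** Every metabolite is shared. Twins have proportional rows, since all rows annihilate $V$. There are thus at least $\operatorname{rank}N=r-1$ classes. In a tree $\sum_\mu(|S_\mu|-1)=r-1$, so every class joins exactly two reactions. Each metabolite has one producer and one consumer, and the reactions are the vertices of an ordinary tree.

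Root this tree at reaction 1, and let $\pi(j)$ be the parent of $j$. Put $s_j=\xi_j/V_j$ and $z_j=s_j-s_{\pi(j)}$ for $j\ne1$. A metabolite shared by $j$ and $\pi(j)$ has concentration $x_m^0+N_{mj}V_jz_j$. So $\mathcal K$ is a product of intervals in the variables $z_j$.

Let $C_j=V_j/w_j$ where $w_j>0$, and $C_j=+\infty$ elsewhere. It depends only on $z_j$ and the $z_i$ of the children of $j$. For $j\ne1$, define
$$
\phi_j(z_j)=\min\Big\{\Phi^*,\ \inf\sum_iC_i\Big\}.
$$
The sum runs over $j$ and its descendants, and the infimum is over the variables of the descendants. Put $\phi_1=\Phi^*$. These functions are bounded and upper semicontinuous, and
$$
C_j+\sum_{i:\,\pi(i)=j}\phi_i(z_i)\ \ge\ \phi_j\qquad\text{for every }j. \tag{9}
$$
Indeed, (9) is immediate if some $\phi_i(z_i)=\Phi^*$. Otherwise it follows from the definition of the infima.

A program may run reactions backwards, so we pass to the running maxima $\hat s_j(t)=\max_{\tau\le t}s_j(\tau)$. The corresponding $\hat z_j(t)$ lies between the minimum and maximum of $z_j$ on $[0,t]$. The resulting state $\hat x$ is therefore bounded and lies in $\mathcal K$.

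At almost every time with $\dot{\hat s}_j>0$, we have $\hat s_j=s_j$, $\dot{\hat s}_j=\dot s_j$ and $w_j(x)>0$. Since $\hat s_i\ge s_i$ for all $i$, the substrates of $j$ are no lower in $\hat x$ than in $x$, and its products are no higher. Now
$$
w_j=k_j\big(1-\rho_jx^{b_j}/x^{a_j}\big)\cdot x^{a_j}/P_j .
$$
By the conditions on $P_j$, both factors are nondecreasing in the substrates and nonincreasing in the products. Hence $w_j(\hat x)\ge w_j(x)$, and $u_j\ge C_j(\hat z)\,\dot{\hat s}_j$.

Summing over $j$ and using (9) gives, almost everywhere,
$$
E_T\ \ge\ \Phi^*\dot{\hat s}_1+\sum_{j\ne1}\phi_j(\hat z_j)\,\dot{\hat z}_j .
$$
The last sum integrates to $\sum_{j\ne1}\int_0^{\hat z_j(T)}\phi_j$, which is bounded in $T$. Therefore
$$
\Phi^*s_1(T)\le E_TT+O(1),
$$
and $f(u)\le f^*$. Solutions of (3) remain in $\mathcal U$, so they are included.

**Part (b).** The whole network is closed. By Fact 2, $\dim\mathcal I\ge r>\operatorname{rank}N$. For almost all $(k,K)$, (8) then shows that $\Omega$ vanishes nowhere in the region where all $w_j>0$. In particular, $\Omega(x^*)\ne0$.

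Apply Fact 1 at $x^*$ with $\Delta=hV$ and an order with $\Sigma_\prec<0$, using each enzyme at level $E_T$. Since $NV=0$, the program returns to $x^*$, and the second term of (4) vanishes. The period is
$$
\big(h\Phi^*+h^2\Sigma_\prec+o(h^2)\big)/E_T .
$$
Repeating the program gives
$$
f(u)=\frac{E_T}{\Phi^*+h\Sigma_\prec+o(h)}>f^*
$$
for small $h$.

**Part (c).** Choose $i,j$ with $\Omega_{ij}(x^*)<0$. Consider the path with extents $sV+\eta(s)$, up to a constant, and concentrations $x^*+N\eta(s)$, where
$$
\eta(s)=\varepsilon(e_i\cos\kappa s+e_j\sin\kappa s).
$$
Its cost per unit $s$ is
$$
\chi(s)=\Phi(x^*+N\eta)+\sum_lc_l(x^*+N\eta)\,\eta_l' .
$$
Terms of first order in $\varepsilon$ have mean zero over a period. The mean of $\chi$ is therefore at most
$$
\Phi^*+C\varepsilon^2+\tfrac12\kappa\varepsilon^2\,\Omega_{ij}(x^*)+O(\kappa\varepsilon^3),
$$
with $C$ independent of $\kappa$. Fix $\kappa>2C/|\Omega_{ij}(x^*)|$. For all small $\varepsilon$, the mean is less than $\Phi^*$.

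Traverse the path with $dt=\chi\,ds/E_T$ and
$$
u_l=E_T\,c_l\,(V_l+\eta_l')/\chi .
$$
This solves (1), has $\sum_lu_l=E_T$, and gives $f(u)>f^*$. As $\varepsilon\to0$, $u$ tends uniformly to a positive constant vector and $\dot u\to0$ uniformly. For any given $\lambda>0$ and small enough $\varepsilon$, the synthesis rates $q=\dot u+\lambda u$ are thus positive. They sum to $\lambda E_T$, so (3) holds. ∎

**Proof of the Corollary.** Formula (5), Fact 3, the bound (8) and the existence of $x^*$ remain valid with the enlarged sets $B_j$. It suffices to show that $\dim\mathcal I\ge r$.

If the network is not a tree, this already holds without inhibition. If it is a tree, the space without inhibition is spanned by the $r-1$ matrices $e_i\wedge e_{i'}$ of its edges. Let $m$ inhibit $j$, and let $i,i'$ be the producer and the consumer of $m$. The new generator $N_m\wedge e_j$ has nonzero entries at $(i,j)$ and $(i',j)$. These pairs cannot both be edges, because $\{i,i'\}$ is an edge and a tree has no triangle. The dimension therefore increases to at least $r$, and the proofs of (b) and (c) apply unchanged. ∎
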